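# Analysis of Well-Specified Latent Dirichlet Allocation: Posterior Marginals in Polynomial Time from a Large Constant Number of Tokens per Word

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian learning of *latent Dirichlet allocation* (LDA) is considered intractable, and is usually replaced by *variational Bayesian* (VB) learning. We study corpora generated by LDA itself. The number of topics, the symmetric hyperparameters and the document length (at least four) are fixed, while the vocabulary grows in proportion to the corpus. The posterior does not concentrate in this limit. We prove that its marginals can nevertheless be computed in polynomial time, to any prescribed accuracy, once the average number of tokens per vocabulary word exceeds a constant depending on the model. The algorithm is not told the topics, their number, or the hyperparameters. Under the same conditions we derive the limit of the Bayes free energy. Finally, we show that VB can fail in this limit. For a sufficiently large topic hyperparameter and sufficiently many tokens per word, the VB free energy selects a single topic from a bounded range of candidates, while the Bayes free energy selects the true number.

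## 1 Introduction

*Latent Dirichlet allocation* (LDA) [4] describes each document by its proportions of shared *topics*. Inference in LDA is NP-hard in the worst case [21], so practice relies on approximations such as *variational Bayesian* (VB) learning and collapsed VB [22]. Understanding an approximation requires knowing what exact Bayesian learning would have done.

Nakajima et al. [20] derived the leading term of the VB free energy for long documents, and used it to study how many topics VB retains. They pointed out that, in text, the vocabulary size and the number of documents are comparable to or larger than the document length. For a large vocabulary, their leading term gave no information on the topics.

In this paper, we analyze exact Bayesian learning in a limit suited to text: document length stays bounded, and so does the average number of occurrences of a word. Neither the topic proportions of a document nor the topic profile of a word can then be estimated consistently, so the posterior itself is the object of interest. Assuming that the corpus is drawn from LDA and has a large enough constant number of tokens per word, we show that *the posterior marginals can be computed in polynomial time with arbitrarily small error*. We also determine the Bayes free energy per token. We then show that, for weakly separated topics, comparing VB free energies discards all topics but one, although exact inference is tractable and finds their true number.

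Earlier theory for LDA addresses other questions. Moment and anchor-word methods estimate the topics at provable rates [3, 16], and posterior contraction was studied in [6], but these results do not compute a posterior. The Bayes free energy was obtained for a fixed vocabulary, a fixed number of documents and a positive bounded prior [14]. Mean-field inference was shown to be unstable in a Gaussian version of LDA [8]. With known topics, it can have a non-vanishing error per token when documents are short [25]. Message passing has been proposed for LDA as an approximation [18, 24].

The closest results concern the sparse stochastic block model, where belief propagation is optimal for two communities [19, 23] and, at high signal strength, for more [5, 10]. For mixed memberships, [15] achieves recovery better than chance. We know of no earlier proof that a polynomial-time algorithm attains the LDA posterior marginals in the limit considered here.

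## 2 Formulation

This section defines the model, the free energies, and the tree model used in the analysis.

### 2.1 Latent Dirichlet Allocation

There are $M$ documents of $N$ tokens each, $L$ vocabulary words, and $H$ topics. Let $n=MN$. The columns $\beta_h$ of $B\in[0,1]^{L\times H}$ are independent symmetric Dirichlet vectors with parameter $\eta$. The rows $\theta_m$ of $\Theta\in[0,1]^{M\times H}$ are independent symmetric Dirichlet vectors with parameter $\alpha$. A token $i$ of document $m$ draws a label $z_i\sim\theta_m$ and then a word $w_i\sim\beta_{z_i}$. Only $w=(w_i)$ is observed.

All probabilities refer to this generative process. We fix $H\ge2$, $\alpha,\eta>0$ and $N\ge4$, and take the limit
$$
L,M\to\infty,\qquad n/L\to D\in(0,\infty). \tag{1}
$$
"With high probability" (w.h.p.) means with probability tending to one in this limit.

We write $d_l$ for the number of occurrences of word $l$. The numbers of tokens with label $h$ in document $m$, of word $l$, and in the corpus are $n_{mh}$, $n_{lh}$ and $n_h$. Further, $e_h$ is a unit vector, $u=(1/H,\dots,1/H)$, $|\cdot|$ is the Euclidean norm, $S$ is entropy, and TV is total variation distance.

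### 2.2 Bayesian and Variational Bayesian Learning

The Bayes free energy is $F=-\log p(w)$. The VB free energy $F^{\rm VB}$ is the minimum of $\mathbb E_q\log\{q/p(w,z,\Theta,B)\}$ over distributions $q(\Theta,B)q(z)$. The collapsed VB free energy is
$$
F^{\rm CVB}=\min_{q=\otimes_i q_i}\ \mathbb E_q\log\frac{q(z)}{p(w,z)} .
$$
These satisfy $F\le F^{\rm CVB}\le F^{\rm VB}$ [22]. When a model with $J$ topics and the same $\alpha,\eta$ is fitted, we write $F(J)$, and likewise for the other two. All three coincide for $J=1$.

### 2.3 Belief Propagation on Trees

Let $a^{(d)}=a(a+1)\cdots(a+d-1)$. The Pólya law of $d$ labels, of which $c_h$ equal $h$, is
$$
\pi_a(z_1,\dots,z_d)=\mathbb E_{\phi\sim{\rm Dir}(a)}\prod_j\phi_{z_j}=\frac{\prod_h a^{(c_h)}}{(Ha)^{(d)}} .
$$

We regard the corpus as a bipartite multigraph whose vertices are documents and words and whose edges are tokens. Let $z_v$ be the labels of the edges at a vertex $v$. Put $a_v=\alpha$ for a document and $a_v=\eta$ for a word.

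Consider a finite forest that may have dangling edges, called *leaves*. Its *tree law* is the distribution of labels proportional to $\prod_v\pi_{a_v}(z_v)$. Under this law, a vertex whose parent edge has label $h$ draws $\phi\sim{\rm Dir}(a_v\mathbf 1+e_h)$ and labels its child edges independently from $\phi$.

In the *random tree*, documents have degree $N$. A word has a Poisson number of child edges with random mean $D\Gamma/(H\eta)$. Here $\Gamma\sim{\rm Gamma}(H\eta)$ at a root and $\Gamma\sim{\rm Gamma}(H\eta+1)$ elsewhere, independently across words.

A *branch of depth $t$* consists of a top edge with uniform label $z_0$, followed by $t$ generations of non-root vertices. The last generation consists of documents, and their child edges form the set $\partial$ of leaves. Belief propagation (BP) computes the posterior $\mu$ of an edge label, given the observations below it, from those of its child edges:
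$$
\mu(h)\propto\sum_{z_1,\dots,z_k}\pi_{a_v}(h,z_1,\dots,z_k)\prod_j\mu_j(z_j). \tag{2}
$$

## 3 Theoretical Analysis

We first relate the corpus to the tree model. We then analyze the posterior, and finally compare the Bayes and VB free energies.

### 3.1 Explicit Form of the Joint Distribution

Let $p_1(w;b)=\prod_l b^{(d_l)}/(Lb)^{(n)}$ be the marginal likelihood of the one-topic model with hyperparameter $b$. Integrating out $\Theta$ and $B$ [9] gives
$$
p(w,z)=\prod_m\pi_\alpha(z_m)\prod_h\frac{\prod_l\eta^{(n_{lh})}}{(L\eta)^{(n_h)}}
=p_1(w;H\eta)\,\frac{\prod_m\pi_\alpha(z_m)\prod_l\pi_\eta(z_l)}{\pi_{L\eta}(z)} . \tag{3}
$$
Apart from the global denominator, the posterior has the form of the tree law.

Fix $t\ge1$ and a set $\rho$ of $r$ vertices, called *roots*. Documents within distance $2t$ of $\rho$, and words within distance $2t-1$, are *inner*. Let $I$ be the tokens of the inner documents and $O$ the remaining tokens. The leaves $\partial\subset I$ are the tokens whose word is not inner.

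This neighborhood is *regular* if it is a forest with one root per component and its leaves have distinct words. Its *shape* forgets the indices of non-root vertices but keeps the order of the tokens at a root document. Let $\mathcal G$ record regularity, $(w_O,z_O)$, and the neighborhood with all indices and token positions, except for the words at the leaves. Define
$$
\bar B_{lh}=\frac{\eta+n^O_{lh}}{L\eta+n^O_h}, \tag{4}
$$
with counts taken in $O$. Appendix A proves the following lemma.

**Lemma 1** *For fixed $r$ and $t$, the following hold uniformly in $\rho$.*

*(a) The neighborhood is regular w.h.p. Its shape converges in law to that of $r$ independent random trees, truncated in the same way.*

*(b) On the event of a given regular shape with $s$ documents, the law of $(w_O,z_O)$ is at most a constant times that of a labeled LDA corpus with $M-s$ documents.*

*(c) Given $\mathcal G$, the law of $(z_I,w_\partial)$ is within $o_p(1)$ in TV of the following law: $z_I$ follows the tree law, and each leaf $i$ independently draws its word from column $z_i$ of $\bar B$.*

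### 3.2 Asymptotic Analysis of the Bayes Posterior

The main step shows that arbitrarily weak information on distant labels is as useful as knowing them exactly.

Let $W_\lambda$ be the channel that reports a label with probability $\lambda$ and a uniformly random label otherwise. An *$\epsilon$-survey* reveals each label independently with probability $\epsilon$. On a branch, let $Y$ consist of the shape, an $\epsilon$-survey of the edges other than the top edge and the leaves, and the leaf labels passed through $W_\lambda$. Appendix B proves the following lemma.

**Lemma 2** *There is $D_0=D_0(H,\alpha,\eta,N)$ with the following property. For $D\ge D_0$ and $\lambda\in(0,1]$ there is $C$ such that, for all depths $t$ and all $\epsilon\in[0,1]$,*
$$
\mathbb E\,\big|p(z_0=\cdot\,|\,Y,z_\partial)-p(z_0=\cdot\,|\,Y)\big|^2\le C\,2^{-t}. \tag{5}
$$
*If $H\alpha>2$ and $H\eta>2$, then $D_0$ can be chosen independently of $N$.*

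The first posterior in (5) does not depend on the leaf channel, and the second is its $L^2$ projection. Hence, *for each fixed shape*, the error can only decrease if $W_\lambda$ is replaced by a channel from which $W_\lambda$ can be simulated.

The required weak information can be extracted from the corpus. For a partition of the vocabulary into classes, let $\bar Q_{ch}=\sum_{l\in c}\bar B_{lh}$, where (4) is computed from the corpus under consideration. This is a channel from labels to classes. Appendix C proves the following lemma.

**Lemma 3** *There is a deterministic polynomial-time algorithm that maps a corpus to a partition of the vocabulary and estimates $\widehat H,\widehat\alpha,\widehat\eta,\widehat Q$, with the following property. If $D\ge D_0(H,\alpha,\eta)$, there are constants $R$ and $\lambda>0$ such that, w.h.p., there are at most $R$ classes, $\widehat H=H$, and $W_\lambda$ can be simulated from $\bar Q$. Moreover, $\widehat\alpha-\alpha$, $\widehat\eta-\eta$ and, after a permutation of columns, $\widehat Q-\bar Q$ are $o_p(1)$. The conclusion $\widehat H=H$ also holds for $H=1$.*

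From now on, $D_0$ is the larger of the thresholds in Lemmas 2 and 3. Let $z_\rho$ be the labels of all tokens at the roots. Given $w$, $\rho$ and $t$, our algorithm proceeds as follows.

1. Remove the inner documents, and apply Lemma 3 to the remaining corpus.
2. Replace the word at each leaf by its class.
3. Use BP to compute the posterior of $z_\rho$ under the tree law with parameters $(\widehat H,\widehat\alpha,\widehat\eta)$ and leaf channel $\widehat Q$.
4. Average over all permutations of the topics, and call the result $\widehat\nu_t$.

If the neighborhood is not regular, or Steps 3 and 4 need more than $L^2$ operations, the output is arbitrary. The running time is therefore polynomial in $n$ and $L$. The next two results are proved in Appendix D.

**Theorem 1** *In the limit (1) with $D\ge D_0$, for every $r$,*
$$
\lim_{t\to\infty}\ \limsup_{L\to\infty}\ \max_{|\rho|=r}\ \mathbb E\,{\rm TV}\big(\widehat\nu_t,\ p(z_\rho\,|\,w)\big)=0 .
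$$

**Corollary 1** *Under the same conditions, for each $\delta>0$, the following can be computed in polynomial time with expected error at most $\delta$ for all large $L$:*

*(a) the joint posterior of any fixed number of rows of $\Theta$ and $B$, in TV;*

*(b) the Bayes predictive distribution $\mathbb E[B\theta_m\,|\,w]$ of any given document, in the $\ell_1$ norm over the whole vocabulary.*

### 3.3 Asymptotic Analysis of the Bayes and VB Free Energies

Let $s_a(d)$ be the entropy of $\pi_a$ on $d$ labels. Take an edge at the root document of the infinite random tree. Let $\psi(\epsilon)$ be the conditional entropy of its label, given the shape and an $\epsilon$-survey of all other edges. Appendix E proves the following theorem.

**Theorem 2** *In the limit (1) with $D\ge D_0$,*
$$
F=-\log p_1(w;H\eta)+n\left\{\frac{s_\alpha(N)}N+\frac{\mathbb E\,s_\eta(d)}D-\log H-\int_0^1\psi(\epsilon)\,d\epsilon\right\}+o_p(n),
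$$
*where $d$ is the degree of a root word.*

The next theorem, proved in Appendix F, shows that replacing $F$ by a mean-field bound can change the selected model.

**Theorem 3** *Fix $\bar H\ge2$, $\alpha>0$ and $N\ge4$. There are $c>0$ and $\eta_0$ such that, for every $\eta\ge\eta_0$, there is $D_1$ with the following property. If $D\ge D_1$ and the true number of topics satisfies $2\le H\le\bar H$, then w.h.p.*

*(a) $J=H$ is the unique minimizer of $F(J)$ over $1\le J\le\bar H$;*

*(b) $F^{\rm VB}(J)\ge F^{\rm CVB}(J)\ge F^{\rm VB}(1)+cn$ for all $2\le J\le\bar H$.*

### 3.4 Discussion

Theorem 1 covers all positive hyperparameters, including sparse priors. When $H\alpha>2$ and $H\eta>2$, the threshold does not depend on $N$, so the vocabulary may also be much larger than the number of documents.

Theorem 3 complements the finding of [20] that VB induces weak sparsity for long documents. It concerns the comparison of fitted models, whereas [20] concerns pruning within one fit. With bounded document length, the independence assumption costs a fixed amount per document. This cost can exceed the evidence for the topics however large $D$ is.

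Several ingredients are borrowed. Holding out a neighborhood and initializing BP on its boundary is the scheme of [19]. The survey integral follows [1]. The vocabulary partition uses weak regularity [7], the algorithm of [2], and cut-norm concentration as in [11]. Its calibration uses Dirichlet moments as in [3].

The new ingredient is the proof of Lemma 2. The arguments of [1, 10] contract a potential function for broadcasting of discrete vertex labels. Here the vertex variables are continuous, and their inner products can be arbitrarily small. We instead bound the influence of one leaf by the $2\times2$ minors of a product of posterior second-moment matrices. Each word of degree $k$ on the path then contributes $k^{-p}$ with $p>1$, which outweighs the $k$ ways of continuing the path.

## 4 Conclusion

For corpora drawn from LDA with fixed document length and a large enough constant number of tokens per word, the posterior marginals can be computed in polynomial time to any prescribed accuracy. In the same limit, VB can select the wrong model when topics are weakly separated.

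The algorithm establishes tractability and is not meant for practice. We have not evaluated $D_0$, and our bound on the number of word classes is exponential in $D$. Finding the smallest valid $D_0$, sampling all labels jointly, and treating misspecified models remain open.

## A Proof of Lemma 1

Uniformity in $\rho$ follows from exchangeability.

**(a)** Write $B_{lh}=g_{lh}/\sum_{l'}g_{l'h}$ with independent ${\rm Gamma}(\eta)$ variables. Then $\sum_lg_{lh}=(1+o_p(1))L\eta$ and $\max g_{lh}=O_p(\log L)$. Given $g$, the documents are independent.

Explore the neighborhood breadth first. By the law of large numbers, a new token with label $h$ selects a word whose vector $g_{l\cdot}$ is asymptotically size-biased in coordinate $h$. Its sum $\Gamma$ is thus asymptotically ${\rm Gamma}(H\eta+1)$, whatever $h$ and the past are. At a root word the sum is ${\rm Gamma}(H\eta)$.

Each of the $M-O_p(1)$ unexplored documents contains this word with probability $(1+o_p(1))N\Gamma/(LH\eta)$. The number of such documents is therefore asymptotically Poisson with mean $D\Gamma/(H\eta)$. The exploration has $O_p(1)$ steps, and each repeats a vertex with probability $o_p(1)$. This proves (a).

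We also record that $\mathbb E d_l^2=O(1)$, because $\mathbb EB_{lh}^2=O(L^{-2})$. In particular, $\max_ld_l=o_p(L)$.

**(b)** Let the shape have $k$ non-leaf edges, and hence $k$ non-root vertices. There are $O(L^k)$ choices of indices and token positions. For each fixed choice, the other documents form an LDA corpus with $M-s$ documents.

The event requires the inner words to be absent from that corpus. Given such a corpus, each of the $k$ tokens in turn takes its prescribed word with probability at most $(\eta+k)/(L\eta)$. Summing over the choices proves (b).

**(c)** By (3), the conditional probability of an admissible $(z_I,w_\partial)$ is proportional to
$$
\prod_{v\text{ inner}}\pi_{a_v}(z_v)\ \prod_{i\in\partial}\big(\eta+n^O_{w_iz_i}\big)\Big/\prod_h(L\eta+n_h^O)^{(n_h^I)} .
$$
Fix the shape. By (b) and the law of large numbers, $n_h^O=(1+o_p(1))n/H$ for all $h$. Up to a uniform factor $1+o_p(1)$, the display is thus proportional to $\prod_v\pi_{a_v}(z_v)\prod_{i\in\partial}\bar B_{w_iz_i}$.

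Admissibility requires only that the leaf words be distinct and not inner. Since $\max\bar B_{lh}=o_p(1)$, this has probability $1-o_p(1)$ under the law stated in (c). Tightness of the shape completes the proof. $\square$

## B Proof of Lemma 2

If $H\min(\alpha,\eta)>2$, choose $p\in(1,2]$ and $\sigma>1$ such that
$$
2\sigma(2p-1)<H\min(\alpha,\eta). \tag{6}
$$
Otherwise take $p=\sigma=2$. Put $q=2p\sigma/(\sigma-1)$.

The constants $C_1,C_2,\dots$ do not depend on $D,t,\lambda,\epsilon$. When (6) holds, they do not depend on $N$ either. The constant $C$ may depend on everything except $t$ and $\epsilon$.

The offspring number $k$ of a word tends to infinity in probability as $D\to\infty$. Hence
$$
\mathbb P(k\ge1)\to1,\qquad \mathbb E[k^{-s};k\ge1]\to0\quad\text{for every }s>0. \tag{7}
$$

**Step 1: linear estimators.** For each edge, with label $z$, we construct a function $\xi$ of the observations below it such that $\mathbb E[\xi|z]=e_z-u$. At a leaf with output $y$, take $\xi=(e_y-u)/\lambda$. At a vertex with $k$ child edges, let $\bar\xi$ be the mean of their estimators, and take
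$$
\xi=(Ha_v+1)\,\bar\xi\,\mathbf 1\{k\ge1\}/\mathbb P(k\ge1).
$$
This is unbiased because $\mathbb E[\phi-u|z]=(e_z-u)/(Ha_v+1)$.

Let $K_j=\max_h\mathbb E[|\xi|^q\,|\,z=h]^{1/q}$ for an edge with $j$ generations below it. Given $\phi$ and $k$, the child estimators are independent with mean $\phi-u$. The Marcinkiewicz–Zygmund inequality [12] gives
$$
\mathbb E\big[|\bar\xi-(\phi-u)|^q\,\big|\,\phi,k\big]^{1/q}\le C_1K_j/\sqrt k . \tag{8}
$$
At a document, $K_{j+1}\le(H\alpha+1)K_j$. At a word, for large $D$,
$$
K_{j+1}\le2(H\eta+1)\big(1+C_1K_j\,\mathbb E[k^{-q/2};k\ge1]^{1/q}\big).
$$
By (7), the coefficient of $K_j$ over two generations is at most $1/2$ for large $D$. Since $K_0\le1/\lambda$, there is $C_2\ge1$ such that
$$
K_j\le\bar K_j:=C_2(1+2^{-j/2}/\lambda). \tag{9}
$$

**Step 2: one leaf at a time.** Reveal the leaf labels in lexicographic order. The left side of (5) is the sum of the second moments of the resulting martingale increments.

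Fix a leaf address $(i_1,\dots,i_t)$, and condition on the offspring numbers $k_j\ge i_j$ of the vertices $v_1,\dots,v_t$ on its path. Denote the labels on the path by $z_0,\dots,z_t$. Let $\mathcal F_j$ be the information available at this stage in the $k_j-1$ side branches of $v_j$, and let $\mathcal F=(\mathcal F_1,\dots,\mathcal F_t)$.

If an intermediate label on the path is surveyed, the increment is zero. Otherwise, discarding the channel output at this leaf can only increase its second moment. That moment is therefore at most
$$
\Delta=\mathbb E\big|p(z_0=\cdot\,|\,\mathcal F,z_t)-p(z_0=\cdot\,|\,\mathcal F)\big|^2 .
$$

**Step 3: transfer matrices.** Let $\mathbb E_\otimes$ refer to the law under which the pairs $(\phi_j,\mathcal F_j)$ are independent, $\phi_j\sim{\rm Dir}(a_{v_j})$, and the side branches are generated from $\phi_j$. Relative to this law and counting measure on the path labels, the true law has density $H^{t-1}\prod_j\phi_j(z_{j-1})\phi_j(z_j)$. Define
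$$
P_j=\mathbb E_\otimes[\phi_j\phi_j^\top|\mathcal F_j],\qquad V_j={\rm tr\,Cov}_\otimes(\phi_j|\mathcal F_j),\qquad Z=\mathbf 1^\top P_1\cdots P_t\mathbf 1 .
$$
Then $\mathcal F$ has density $H^{t-1}Z$. Given $\mathcal F$, the joint law of $(z_0,z_t)$ is the matrix $T=P_1\cdots P_t/Z$.

The largest singular value of $P_j$ is at most ${\rm tr}\,P_j\le1$. The second is at most $V_j$, because $P_j$ is a rank-one matrix plus the covariance. The product of the two largest singular values is submultiplicative and bounds every $2\times2$ minor. Writing a dot for summation over an index, we obtain
$$
|T_{hh'}-T_{h\cdot}T_{\cdot h'}|=\Big|\sum_{g,g'}(T_{hh'}T_{gg'}-T_{hg'}T_{gh'})\Big|\le H^2Z^{-2}\prod_jV_j . \tag{10}
$$

Now $\Delta=\mathbb E\sum_{h,h'}(T_{hh'}-T_{h\cdot}T_{\cdot h'})^2/T_{\cdot h'}$. Conditioning on the other labels at the document $v_t$ shows that $T_{\cdot h'}\ge\alpha/(H\alpha+N)$. The left side of (10) is at most one, so its square is at most its $p$-th power. Hence
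$$
\Delta\le CH^t\,\mathbb E_\otimes\Big[Z^{1-2p}\prod_jV_j^p\Big]. \tag{11}
$$

**Step 4: the normalizer.** We find $\mathcal F_j$-measurable variables $G_j$ satisfying
$$
Z\ge\prod_jG_j,\qquad \big(\mathbb E_\otimes G_j^{-\sigma(2p-1)}\big)^{1/\sigma}\le C_3. \tag{12}
$$

In general, every entry of $P_j$ at a document is at least $\{\alpha/(H\alpha+N)\}^2$, and the entries of $P_j$ at a word sum to one. We may therefore take $G_j$ equal to this constant at documents and to one at words.

When (6) holds, we instead take $G_j=\mathbb E_\otimes[\prod_h\phi_j(h)^{2/H}|\mathcal F_j]$. The normalizer $Z$ is a sum over label sequences. By the arithmetic–geometric mean inequality, it is at least the product over $j$ of the geometric means of the entries of $P_j$. By Hölder's inequality, the $j$-th geometric mean is at least $G_j$. Finally, Jensen's inequality bounds the moment in (12) by $\mathbb E_\otimes\prod_h\phi_j(h)^{-2\sigma(2p-1)/H}$, which is finite by (6).

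**Step 5: summation.** The posterior variance $V_j$ is at most the conditional squared error of any estimator. Using $u+\bar\xi$, computed from the side branches, (8) and (9) give
$$
\big(\mathbb E_\otimes V_j^{q/2}\big)^{2p/q}\le C_4\bar K_{t-j}^{2p}k_j^{-p}.
$$
This also holds for $k_j=1$, since $V_j\le1$.

Insert (12) into (11), use independence, and apply Hölder's inequality to each factor. This gives $\Delta\le C\prod_jC_5\bar K_{t-j}^{2p}k_j^{-p}$.

There are $k_j$ choices of $i_j$, and $\prod_{j\ge0}(1+2^{-j/2}/\lambda)$ is finite. The left side of (5) is therefore at most
$$
C\prod_{j=1}^t\Big(C_6\,\mathbb E[k_j^{1-p};k_j\ge1]\Big).
$$
The expectation is at most one at a document. By (7), it is at most $1/(4C_6^2)$ at a word when $D$ is large. Documents and words alternate, which proves (5). $\square$

## C Proof of Lemma 3

For a matrix $X$, let $\|X\|_\square=\max f^\top Xg$ over sign vectors $f,g$. We use the following theorem [2]: for an absolute constant $\kappa>0$, a deterministic polynomial-time algorithm finds sign vectors with $f^\top Xg\ge\kappa\|X\|_\square$.

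Let $\delta=\sqrt{L/n}$ and $\Sigma=\mathbb E\theta_m\theta_m^\top$, which is positive definite. The gamma representation and the law of large numbers give
$$
L\|B\|_F^2\to H(1+1/\eta),\qquad \|Bx\|_1\to\eta^{-1}\,\mathbb E\Big|\sum_hx_hg_{1h}\Big|
$$
in probability. The second limit is a norm in $x$, and the convergence is uniform on the sphere by equicontinuity. Thus, for some $c_1=c_1(H,\eta)\in(0,1]$, w.h.p.
$$
\|Bx\|_1\ge c_1|x|\quad\text{for all }x. \tag{13}
$$

**Step 1: co-occurrences.** Use the first $M_1=\lfloor M/2\rfloor$ documents, and let $b=\lfloor N/2\rfloor$. Let $v_m$ and $v'_m$ be the empirical word distributions of the first $b$ and the next $b$ tokens of document $m$. Put $X=M_1^{-1}\sum_mv_mv_m'^\top$.

Given $(B,\Theta)$, the tokens are independent, and each changes $f^\top Xg$ by at most $2/(M_1b)$. By McDiarmid's inequality [13], $f^\top Xg$ exceeds its conditional mean by $7\delta$ with probability at most $\exp(-49\delta^2M_1b/4)\le e^{-2L}$. There are $4^L$ pairs $(f,g)$, and $M_1^{-1}\sum_m\theta_m\theta_m^\top\to\Sigma$. Hence, w.h.p.,
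$$
\|X-B\Sigma B^\top\|_\square\le8\delta. \tag{14}
$$

**Step 2: the partition.** Let $\Lambda$ be the projection that averages a vector within each class. It is a contraction in both $\ell_1$ and $\ell_\infty$. Start with one class, and apply the algorithm of [2] to $({\rm Id}-\Lambda)X$. If the value found exceeds $32\delta$, split the classes according to $f$ and repeat. Otherwise stop. Each round strictly refines the partition, so there are at most $L$ rounds.

Assume (13) and (14). A refinement from $\Lambda$ to $\Lambda'$ implies $f^\top({\rm Id}-\Lambda)B\Sigma B^\top g\ge16\delta$. Since $\|\Sigma B^\top g\|_1\le1$ and $\Lambda'f=f$, some $h$ satisfies
$$
16\delta\le|f^\top(\Lambda'-\Lambda)\beta_h|\le\sqrt L\,|(\Lambda'-\Lambda)\beta_h| .
$$
Thus $L\|\Lambda B\|_F^2$ increases by at least $256\delta^2$ in each round. It never exceeds $L\|B\|_F^2$, so w.h.p. there are $O(D)$ rounds and at most $R=2^{O(D)}$ classes.

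At termination, $\|({\rm Id}-\Lambda)B\Sigma B^\top\|_\square\le(32/\kappa+16)\delta$. By (13) and duality, every $x$ can be written as $\Sigma B^\top g$ with $\|g\|_\infty\le|\Sigma^{-1}x|/c_1$. For $D\ge D_0(H,\alpha,\eta)$ it follows that $\|({\rm Id}-\Lambda)Bx\|_1\le c_1|x|/2$. With $Q_{ch}=\sum_{l\in c}B_{lh}$, we obtain
$$
\|Qx\|_1=\|\Lambda Bx\|_1\ge c_1|x|/2. \tag{15}
$$

Given $(w,z)$, the entry $Q_{ch}$ has mean $\bar Q_{ch}$ and variance at most $1/(L\eta)$. Hence $\bar Q-Q=o_p(1)$, and w.h.p. $\|\bar Qx\|_1\ge c_1|x|/4$ for all $x$. By duality, there are $f_h$ with $\bar Q^\top f_h=e_h$ and $\|f_h\|_\infty\le4/c_1$.

For a class $c$, let $\xi(c)$ be the vector $(f_h(c))_h$ with its coordinate mean subtracted. Its expectation given label $z$ is $e_z-u$. With $\lambda=c_1/(8H)$, the vector $u+\lambda\xi(c)$ is a probability distribution, and drawing from it simulates $W_\lambda$.

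**Step 3: calibration.** In the remaining documents, form the empirical law of the classes of the first four tokens. It is within $O_p(M^{-1/2})$ of $\mathcal T(\alpha,Q)=\mathbb E_\theta(Q\theta)^{\otimes4}$.

The two-token marginal $Q\Sigma Q^\top$ has rank $H$, and its nonzero singular values are bounded below by (15). Let $\widehat H$ count the singular values of the empirical two-token marginal that exceed $M^{-1/4}$. Then $\widehat H=H$ w.h.p. The argument so far also applies to $H=1$.

For $H\ge2$, the map $\mathcal T$ extends continuously to $\alpha\in[0,\infty]$. We claim that, if $Q$ is injective, $\mathcal T(\alpha',Q')=\mathcal T(\alpha,Q)$ implies that $\alpha'=\alpha$ and that $Q'=Q$ up to column order.

The rank of the two-token marginal forces $\alpha'<\infty$ and $Q'$ to be injective. Affine invariants of the two Dirichlet laws that use moments up to order four therefore agree. Put $a=H\alpha$. The second and third central moments of $\theta$ equal those of a uniformly chosen $e_h$, multiplied by $1/(a+1)$ and $2/\{(a+1)(a+2)\}$, respectively.

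- For $H\ge3$, the norm of the whitened third central moment is a positive multiple of $\sqrt{a+1}/(a+2)$.
- For $H=2$, the kurtosis is $3(a+1)/(a+3)$.

Both functions are strictly monotone on $[0,\infty)$, so $\alpha'=\alpha$. The moments then determine $\sum_h(Qe_h)^{\otimes3}$. A sum of cubes of linearly independent vectors determines these vectors up to order [17], which proves the claim.

Choose $(\widehat\alpha,\widehat Q)$ by minimum distance to the empirical law, over a grid of mesh $1/\log L$ in the stochastic matrix and in $1/(\widehat H\alpha+1)\in(0,1)$. W.h.p. the grid has $(\log L)^{O(1)}$ points, and we abort if it has more than $L$. The matrices with at most $R$ rows that satisfy (15) form a compact set, so the claim gives consistency.

Finally, Lemma 1(a) with two root words shows that the fraction of unused words converges in probability to $\{1+D/(H\eta)\}^{-H\eta}$. This is strictly decreasing in $\eta$, and inverting it gives $\widehat\eta$. $\square$

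## D Proof of Theorem 1 and Corollary 1

By Lemma 1(a) and (b), the conclusions of Lemma 3 hold for the outer corpus. The partition, the estimates and $\bar Q$ are $\mathcal G$-measurable.

Under the tree law with the true parameters, let $\nu_0$ be the posterior of $z_\rho$ given the leaf classes, with channel $\bar Q$. Let $\nu_1$ be its posterior given $z_\partial$. We use the fact that, if two joint laws are close in TV, then their conditional laws are close in expected TV. This yields three comparisons.

1. After a permutation of the topics, the output of Step 3 is within $o_p(1)$ of $\nu_0$. Indeed, for each fixed shape, the joint law of labels and classes is continuous in $(\alpha,\eta,\bar Q)$, and Lemma 1(c) applies.

2. We have $\lim_t\limsup_L\mathbb E\,{\rm TV}(\nu_0,\nu_1)=0$. By Lemma 1(c), we may compute under the tree law given $\mathcal G$. For each shape, the error in each branch message is at most that for $W_\lambda$, so any dependence between $\bar Q$ and the shape is harmless. Lemmas 1(a) and 2 make these errors vanish. The posterior at a root is proportional to $\pi_{a_v}(z_v)\prod_j\mu_j(z_j)$. It is uniformly continuous in the messages for each degree, and the root degrees are tight.

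3. By Lemma 1(c), $\nu_1$ is within $o_p(1)$ of $\nu_2=p(z_\rho|\mathcal G,w_\partial,z_\partial)$.

Let Sym denote averaging over topic permutations. The comparisons give
$$
\lim_t\limsup_L\mathbb E\,{\rm TV}(\widehat\nu_t,{\rm Sym}\,\nu_2)=0.
$$
The conditioning in $\nu_2$ includes $w$, and the posterior is invariant under topic permutations. Hence $\mathbb E[{\rm Sym}\,\nu_2|w]=p(z_\rho|w)$. Since $\widehat\nu_t$ is a function of $w$, Jensen's inequality proves Theorem 1.

Given $(w,z)$, the rows $\theta_m$ are independent ${\rm Dir}(\alpha\mathbf 1+n_{m\cdot})$ vectors and are independent of $B$. For the root words, the variables $LB_{lh}$ are jointly within $o_p(1)$ in TV of independent ${\rm Gamma}(\eta+n_{lh})/(\eta+D/H)$ variables, by Scheffé's lemma. These laws depend on $z$ only through $z_\rho$ and are continuous in the parameters. Mixing their estimated versions over $\widehat\nu_t$ proves Corollary 1(a).

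For (b), note that
$$
L\,\mathbb E[(B\theta_m)_l|w,z]=\sum_h\frac{\alpha+n_{mh}}{H\alpha+N}\cdot\frac{\eta+n_{lh}}{\eta+n_h/L}\le1+\frac{d_l}\eta ,
$$
and that the bound has a bounded second moment. Run the algorithm with roots $\{m,l\}$. Replace $n_h$ by $n/\widehat H$ and the parameters by their estimates, average over $\widehat\nu_t$, and cap the result at a large constant $A$.

By Theorem 1 and uniform integrability, the result approximates $L\,\mathbb E[(B\theta_m)_l|w]$ in $L^1$, uniformly in $l$, when $A$, then $t$, then $L$ are taken large. Dividing by $L$ and summing over $l$ proves (b). $\square$

## E Proof of Theorem 2

Let $U=F+\log p_1(w;H\eta)$. By (3),
$$
\mathbb EU=Ms_\alpha(N)-\sum_l\mathbb E\log\pi_\eta(z_l)+\mathbb E\log\pi_{L\eta}(z)-S(z|w).
$$
We have $|\log\pi_\eta(z_l)|\le d_l\log(H+d_l/\eta)$, which is uniformly integrable. Lemma 1 thus gives $-\mathbb E\log\pi_\eta(z_l)\to\mathbb Es_\eta(d)$. Since $n_h/n\to1/H$ in probability, Stirling's formula and bounded convergence give $n^{-1}\mathbb E\log\pi_{L\eta}(z)\to-\log H$.

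Let $A_\epsilon$ be the set of tokens revealed by an $\epsilon$-survey. Differentiating $S(z_{A_\epsilon}|w,A_\epsilon)$ in $\epsilon$ and using exchangeability gives
$$
\frac{S(z|w)}n=\int_0^1S\big(z_1\,\big|\,w,A_\epsilon,z_{A_\epsilon\setminus\{1\}}\big)\,d\epsilon ,
$$
where $z_1$ is the label of the first token.

Take its document as the root. Keeping only the shape and the survey in $I$ bounds the integrand from above. Additionally revealing $\mathcal G$ and $z_\partial$ bounds it from below. By Lemma 1, both bounds converge to the corresponding tree entropies.

As $t\to\infty$, the upper bound tends to $\psi(\epsilon)$ by martingale convergence. For $\epsilon>0$, a survey of the leaves can simulate $W_\epsilon$. By Lemma 2, the lower bound therefore has the same limit. Dominated convergence gives the stated limit for $\mathbb EU/n$.

It remains to prove concentration. Given the other tokens, a token takes any specified word with probability at least $\eta/(L\eta+n)$, and a similar bound holds for $p_1$. Changing one word therefore changes $U$ by $O(\log L)$. Given $B$, the documents are independent, so the Efron–Stein inequality [13] gives ${\rm Var}(U|B)=O(L\log^2L)$.

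Resampling the row $g_{l\cdot}$ changes $\beta_h$ by $|B_{lh}-B'_{lh}|$ in TV. It thus changes $\mathbb E[U|B]$ by at most $O(n\log L)\sum_h|B_{lh}-B'_{lh}|$, whose second moment is $O(\log^2L)$. A second application of the Efron–Stein inequality gives ${\rm Var}\,U=O(L\log^2L)=o(n^2)$. $\square$

## F Proof of Theorem 3

**(a)** Let $D_1$ exceed the thresholds of Lemma 3 for all numbers of topics up to $\bar H$. Let $\mathbb P_J$ be the law of the corpus with $J$ topics, and let $A=\{\widehat H=H\}$. Then $\mathbb P_H(A)\to1$. For $J\ne H$,
$$
\mathbb P_H\big(A,\ F(J)\le F(H)\big)\le\mathbb P_J(A)\to0 .
$$

**(b)** Fix $2\le J\le\bar H$. In this part, Pólya laws and the uniform vector $u$ refer to $J$ labels. For a product distribution $q$, let $\tau_l$ be the average of $q_i$ over the tokens of word $l$, and let $\bar q$ be the average over all tokens. For unused words, choose $\tau_l$ arbitrarily.

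**Step 1: reduction to one document.** For fixed $b>0$ we have $\log b^{(d)}=\log d!+O(\log(2+d))$. For large $L$ and $k\le n$, we also have
$$
0\le\log(Lb)^{(k)}-\log k!\le O(L\log(2+D)).
$$
These estimates, the bound on a multinomial coefficient by the exponential of the entropy, and Jensen's inequality give
$$
-\log p_1(w;J\eta)\ge F(1)-O(L\log(2+D)),
$$
$$
\mathbb E_q\log\pi_{L\eta}(z)\ge-nS(\bar q)-O(L\log(2+D)).
$$
The implied constants depend only on $\eta$ and $J$.

Let $\widehat\tau_l$ be the empirical distribution of $z_l$. Then $\pi_\eta(z_l)\le\prod_{i:w_i=l}\widehat\tau_l(z_i)$. Bounding KL by $\chi^2$ and using ${\rm Var}_q\,\widehat\tau_l(h)\le\tau_l(h)/d_l$, we get
$$
\mathbb E_q\log\pi_\eta(z_l)\le-d_lS(\tau_l)+d_l\,\mathbb E_q{\rm KL}(\widehat\tau_l\|\tau_l)\le-d_lS(\tau_l)+J .
$$

Choose a document uniformly and order its tokens at random. Let $\mu$ be the resulting law of $(q_j,\tau_j)_{j\le N}$, where $\tau_j$ belongs to the word of the $j$-th token. By construction,
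$$
\mathbb E_\mu[q_j|\tau_j]=\tau_j\quad\text{for every }j, \tag{16}
$$
and $\mathbb E_\mu\tau_j=\bar q$. Substituting the three bounds into (3) yields, at the minimizing $q$,
$$
\frac{F^{\rm CVB}(J)-F(1)}M\ge\Phi(\mu)-O\Big(\frac{N\log(2+D)}D\Big), \tag{17}
$$
where
$$
\Phi(\mu)=\mathbb E_\mu\Big[{\rm KL}(\otimes_jq_j\|\pi_\alpha)+\sum_jS(\tau_j)\Big]-NS(\mathbb E_\mu\tau_1).
$$

**Step 2: positivity.** We show that $\Phi(\mu)>0$ whenever (16) holds and $\tau_1,\dots,\tau_N$ are i.i.d. Let $\bar q$ be their mean, and define two measures on $(q,\tau,z)$:
$$
d\mathbb P=d\mu\,\prod_jq_j(z_j),\qquad d\mathbb Q=d\mu\ \pi_\alpha(z)\prod_j\frac{\tau_j(z_j)}{\bar q(z_j)},
$$
with $0/0=0$. By independence, $\mathbb Q$ has mass at most one. By (16), $\Phi(\mu)={\rm KL}(\mathbb P\|\mathbb Q)\ge0$.

Suppose that equality holds. Then $\mathbb P=\mathbb Q$, so $z\sim\pi_\alpha$ and $\bar q=u$. Represent $z$ as an i.i.d. sample from $\theta\sim{\rm Dir}(\alpha)$. Under $\mathbb Q$, the $\tau_j$ are independent given $\theta$, with mean $\sum_h\theta_hm_h$, where $m_h=J\,\mathbb E_\mu[\tau_1(h)\tau_1]$.

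Since $\tau_1$ and $\tau_2$ are uncorrelated, this conditional mean is constant. Thus $m_h=u$ for all $h$, and hence $\tau_1=u$ almost surely. But then $\mathbb P=\mathbb Q$ states that $\otimes_jq_j=\pi_\alpha$. This is impossible, because $\pi_\alpha$ is not a product distribution.

The laws on a product of simplices form a weakly compact set, condition (16) is closed, and $\Phi$ is continuous. Hence there are $c,\omega>0$, depending only on $J,\alpha,N$, with the following property. If $\mu$ satisfies (16) and its $\tau$-marginal is within Wasserstein distance $\omega$ of an i.i.d. law, then $\Phi(\mu)\ge2cN$.

**Step 3: the corpus is nearly i.i.d.** Partition the simplex into $R'$ cells, small enough that rounding all $\tau_j$ to their cells moves any law by at most $\omega/4$. There are $R'^L$ assignments of words to cells.

Given $B$, apply Hoeffding's inequality and a union bound. W.h.p., for all assignments simultaneously, the empirical law of the cells in a document is within $O(D^{-1/2})$ in TV of its conditional expectation. The constant depends only on $N$ and $R'$.

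Moreover, ${\rm TV}(\beta_h,\text{uniform})\to\frac12\mathbb E|g_{1h}/\eta-1|\le1/(2\sqrt\eta)$. So w.h.p. the conditional law of a document is within $N/\sqrt\eta$ in TV of that of $N$ independent uniform words.

For large $\eta$ and $D$, the $\tau$-marginal of $\mu$ is therefore within $\omega$ of an i.i.d. law, for every $q$. Step 2 gives $\Phi(\mu)\ge2cN$. For fixed $\eta$, increase $D_1$ until the error term in (17) is at most $cN$. Then $F^{\rm CVB}(J)\ge F(1)+cn$. Taking the worst constants over the finitely many values of $J$ completes the proof. $\square$
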